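# WHAT IS A STATIONARY POINT OF NON-NEGATIVE MATRIX FACTORIZATION WORTH?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent work steers algorithms for Non-negative Matrix Factorization (NMF) away from saddle points, on the premise that saddles give poor factorizations. We ask what stationarity actually guarantees, measured by the part of the squared norm of the data that a factorization explains. We compare factorizations having $s\ge r$ components with the optimum of rank $r$. a) *Stationary points*: on a positive matrix, every stationary point with nonzero product, saddle or not, is at least as good as the best rank-one fit, and so attains a $1/r$ fraction of the optimum. This fraction is tight even for local minima, for every $s$. b) *Efficient algorithms*: under the Small-Set Expansion Hypothesis, no polynomial-time algorithm guarantees the fraction $e^2\ln^2 s/r$. We match this bound, including its constant, whenever $\ln s=o(\sqrt r)$. Thus avoiding saddles gains nothing in the worst case, and at $s=r$ mere stationarity is within a polylogarithmic factor of the best efficient guarantee. To attain a constant fraction efficiently, $\exp(\Theta(\sqrt r))$ components are necessary and sufficient.

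## 1 INTRODUCTION

For a nonzero matrix $V\in\mathbb R_+^{n\times m}$, NMF with $s$ components is the problem

$$\min_{W\in\mathbb R_+^{n\times s},\,H\in\mathbb R_+^{s\times m}}\ \|V-WH\|_F^2. \tag{NMF}$$

It is NP-hard (Vavasis, 2009), already for $s=2$ (Vandaele, 2026). Convergence theorems therefore aim at first-order stationary points (FOSPs) or second-order stationary points (SOSPs).

Anonymous (2027) studies *Simplex-NMF*, in which the entries of $W$ and $H$ must sum to a constant $C$ (see also Panageas et al., 2020). For $C>C_0:=2s(nm)^{1/4}\sqrt{\|V\|_F}$, that paper shows that every SOSP of Simplex-NMF is an SOSP of (NMF), and that the constraint preserves the quality of stationary points. This compares two landscapes with each other. It leaves open how good the preserved quality is.

No multiplicative bound on the loss is possible, since a local minimum can have positive loss when the optimum is zero (Zhang, 2025). We use the *explained energy*

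$$\mathcal E(X):=\|V\|_F^2-\|V-X\|_F^2=2\langle V,X\rangle-\|X\|_F^2,$$

the analogue of explained variance in PCA. We write $\mathrm{OPT}_r$ for its maximum over products $X=WH$ with $r$ non-negative components.

### 1.1 Our Main Result: The Guarantee of Stationarity, and the Best Efficient One

*What fraction of the optimum does a stationary point explain? How much is gained by avoiding saddles, and how much could any efficient method gain?*

**Theoretical Results (Informal).** For positive $V$ and $s\ge r$, the answers are as follows.

| Factorization with $s$ components | Worst-case fraction of $\mathrm{OPT}_r$ |
|---|---|
| FOSP with $WH\ne0$ | $1/r$ |
| SOSP | $1/r$ |
| Local minimum | $1/r$ |
| Output of the best polynomial-time algorithm | $\Theta(\min\{1,\ \ln^2 s/r\})$ |

The hardness half of the last row assumes the Small-Set Expansion Hypothesis (SSEH), stated in Section 5. Everything else is unconditional.

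**Earlier results do not give these ratios.** Ho et al. (2011) bound the norm of a stationary product from above, whereas we need a lower bound. The spurious local minima of Zhang (2025, Theorem 4) explain at least $8/9$ of the optimum. The hardness results above concern exact optimization, and we know of no earlier one that excludes a constant-factor approximation of $\mathrm{OPT}_r$. Appendix A.1 continues the comparison and credits the techniques we borrow.

## 2 MAIN IDEA: COMPARE WITH THE RANK-ONE FIT

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $V$, padded with zeros. The Perron–Frobenius and Eckart–Young theorems give

$$\sigma_1^2=\mathrm{OPT}_1\le\mathrm{OPT}_r\le r\sigma_1^2 .$$

A stationary point of *unconstrained* factorization can miss the leading singular pair entirely. In NMF, the first-order conditions turn the Perron vectors of $WH$ into a certificate that bounds $\sigma_1$. Call $V$ *connected* if the bipartite graph of its nonzero entries is connected.

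**Theorem 1 (Stationary points).** *Let $s\ge r\ge2$.*

- ***(Part I)*** *Every SOSP of (NMF) satisfies $\sigma_1(WH)\ge\sigma_1(V)$ and*
$$\mathcal E(WH)\ \ge\ \mathrm{OPT}_1\ \ge\ \mathrm{OPT}_r/r .$$
*If $V$ is connected, the same holds for every FOSP with $WH\neq0$.*
- ***(Part II)*** *For every $\epsilon>0$ there is a nonempty open set of positive matrices $V$ with $\mathrm{OPT}_r\ge(1-\epsilon)\|V\|_F^2$, for which (NMF) has a local minimum with*
$$\operatorname{rank}(WH)=s,\qquad \mathcal E(WH)\le(1/r+\epsilon)\,\mathrm{OPT}_r .$$
*For every $C>C_0$, a rescaling of this point is a local minimum of Simplex-NMF.*

The fraction $1/r$ looks weak, but little more can be achieved efficiently.

**Theorem 2 (Hardness).** *Assume SSEH and fix $s\ge r\ge3$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every positive symmetric $V$, a factorization with $s$ components and*

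$$\mathcal E(WH)\ \ge\ \frac{e^2\ln^2 s}{r}\,\mathrm{OPT}_r .$$

*Unless $\mathrm{RP}=\mathrm{NP}$, the same holds for randomized algorithms.*

**Theorem 3 (Matching algorithm).** *For fixed $s\ge r$, a randomized polynomial-time algorithm finds, with high probability, a factorization with $s$ components and*

$$\mathcal E(WH)\ \ge\ (1-o(1))\left(\frac{e\ln s}{\sqrt r+e\ln s}\right)^2\mathrm{OPT}_r .$$

*Here $o(1)\to0$ as $s\to\infty$, uniformly in $r$ and $V$.*

**Remark 1.** Theorem 3 serves to locate the threshold. Its running time is exponential in $s$, and we do not propose it as a practical method.

## 3 MOTIVATING EXAMPLE IN 3 DIMENSIONS

Take $r=s=2$, a number $d<1$ close to $1$, and $0<t\ll\tau\ll1$. Let

$$V=\begin{pmatrix}1+\tau^2+dt^2&\tau^2-dt^2&(1-d)t\\ \tau^2-dt^2&\tau^2+dt^2&dt/2\\ (1-d)t&dt/2&d+t^2\end{pmatrix},\qquad W=H^\top=\begin{pmatrix}1&\tau\\0&\tau\\t&0\end{pmatrix}.$$

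Then $V$ is positive and close to $\operatorname{diag}(1,0,1)$, so $\mathrm{OPT}_2\approx2$.

- **Without sign constraints.** The saddle that keeps only the smallest singular pair explains almost nothing, while every SOSP is optimal. Avoiding saddles makes all the difference.
- **FOSPs of NMF.** That saddle is infeasible. By Part I, every FOSP with nonzero product explains at least $\sigma_1^2\approx1$.
- **Local minima of NMF.** The displayed pair is a local minimum, and it explains only about $1$. Its second component should move to the third coordinate. But the first component already overshoots the entries $(1,3)$ and $(3,1)$, so starting this move increases the loss to first order.

## 4 THE QUALITY OF STATIONARY POINTS: PROOF OF THEOREM 1

**Notation.** Write $X=WH=\sum_k w_kh_k^\top$ and $G=X-V$. Inequalities between matrices are entrywise, except for the semidefinite order $\preceq$. The Euclidean norm is $|\cdot|$. For $X\neq0$ we use

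$$\max_{t\ge0}\mathcal E(tX)=\frac{\langle V,X\rangle^2}{\|X\|_F^2},\qquad \sum_k|w_k|^2|h_k|^2\le\|X\|_F^2. \tag{1}$$

The inequality holds because the components have non-negative inner products.

**Stationary Points.** We use the definitions of Anonymous (2027). A feasible pair is a *FOSP* if $GH^\top\ge0$ and $W^\top G\ge0$, and these gradients vanish on the supports of $W$ and $H$ respectively. A direction $(A,B)$ is *critical* if it is non-negative where $(W,H)$ is zero, and zero where the gradient is positive. A FOSP is an *SOSP* if every critical direction satisfies

$$Q(A,B):=\|AH+WB\|_F^2+2\langle G,AB\rangle\ge0 .$$

### 4.1 Stationary Points Are as Good as Rank One

*Proof of Part I.* At a FOSP, $\langle G,X\rangle=0$, so $\mathcal E(X)=\|X\|_F^2\ge\sigma_1(X)^2$. It remains to show that $\sigma_1(X)\ge\sigma_1(V)$.

Multiplying the gradient inequalities by the non-negative matrices $W^\top$ and $H^\top$ gives

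$$VX^\top\le XX^\top,\qquad V^\top X\le X^\top X. \tag{2}$$

Let $I$ and $J$ index the nonzero rows and columns of $X$. For $i\notin I$, row $i$ of $XX^\top$ vanishes, so (2) forces $V_{ij}=0$ for all $j\in J$. The same argument applies to columns. Hence $V$ is block diagonal, with blocks $V_{IJ}$ and $V_{I^cJ^c}$.

Each connected block $b$ of $X_{IJ}$ has leading singular vectors $u_b,v_b$ that are positive on that block, with singular value $0<\lambda_b\le\sigma_1(X)$. Extend them by zeros. By (2),

$$Vv_b=\lambda_b^{-1}VX^\top u_b\le\lambda_bu_b,\qquad V^\top u_b=\lambda_b^{-1}V^\top Xv_b\le\lambda_bv_b .$$

The sums $u=\sum_bu_b$ and $v=\sum_bv_b$ are positive on $I$ and $J$, and satisfy $Vv\le\sigma_1(X)u$ and $V^\top u\le\sigma_1(X)v$. We apply Schur's test: for $x\in\mathbb R^I$ and $y\in\mathbb R^J$,

$$x^\top V_{IJ}\,y\le\Big(\sum_{i,j}V_{ij}x_i^2\frac{v_j}{u_i}\Big)^{1/2}\Big(\sum_{i,j}V_{ij}y_j^2\frac{u_i}{v_j}\Big)^{1/2}\le\sigma_1(X)|x||y| .$$

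So $\sigma_1(V_{IJ})\le\sigma_1(X)$. If $V$ is connected and $X\ne0$, then $V=V_{IJ}$ and we are done.

Now let $(W,H)$ be an SOSP and suppose that $V_{I^cJ^c}\neq0$. Let $\sigma$ be its top singular value and $x,y\ge0$ its leading unit singular vectors, extended by zeros. The rows $I^c$ and columns $J^c$ of $G$ are non-positive, so the corresponding gradient entries are both non-positive and non-negative. Hence $(A,B)=(a\,xe_1^\top,\ b\,e_1y^\top)$ is critical for all $a,b\ge0$. Since $0\le(x^\top w_1)(h_1^\top y)\le x^\top Xy=0$,

$$0\le Q(A,B)=a^2|h_1|^2+b^2|w_1|^2-2ab\sigma .$$

This holds for all $a,b\geq 0$, so $\sigma\le|w_1||h_1|$. Finally $|w_1||h_1|\le\sigma_1(X)$, because $0\le w_1h_1^\top\le X$. □

### 4.2 Local Minima Need Not Be Better

*Proof of Part II.* Index rows and columns by the disjoint union $\{0\}\cup L\cup U$, where $|L|=s-1$ and $|U|=r-1$. Index components by $\{0\}\cup L$. Fix $d,\tau\in(0,1)$, and for small $t>0$ put

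$$w_0=e_0+t\mathbf 1_U,\qquad w_k=\tau(e_0+e_k)\ \ (k\in L),\qquad z_j=e_j-te_0+t\mathbf 1_L\ \ (j\in U).$$

Every $z_j$ is orthogonal to every column of $W$. Set $H=W^\top$ and $V=WW^\top-G$, where

$$G=-d\sum_{j\in U}z_jz_j^\top+\frac{dt}2\big(\mathbf 1_L\mathbf 1_U^\top+\mathbf 1_U\mathbf 1_L^\top\big).$$

For $k,l\in L$ and $j,j'\in U$ we have

$$V_{00}\ge1,\quad V_{0k}=\tau^2-d|U|t^2,\quad V_{0j}=(1-d)t,\quad V_{kj}=\tfrac{dt}2,\quad V_{kl}\ge dt^2,\quad V_{jj'}\ge t^2 .$$

So $V$ is positive for small $t$.

*First order.* We have $Gw_0=\frac12dt^2|U|\,\mathbf 1_L$ and $Gw_k=\frac12dt\tau\,\mathbf 1_U$. Thus $(W,H)$ is a FOSP. Let $a_k$ and $b_k$ denote the columns of $A$ and $B^\top$. The direction $(A,B)$ is critical exactly when:

- $a_0$ and $b_0$ vanish on $L$;
- for $k\in L$, both $a_k$ and $b_k$ vanish on $U$ and are non-negative on $L\setminus\{k\}$.

Remove the scaling symmetry by freezing the entries $W_{kk}$, so that $A_{kk}=0$. The resulting closed cone $\mathcal K$ of directions does not depend on $t>0$.

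*Second order.* We claim that $Q>0$ on $\mathcal K\setminus\{0\}$ for small $t$. By compactness of the unit sphere in $\mathcal K$, it suffices to check the limiting form at $t=0$. Let the subscript $\circ$ denote restriction to $\{0\}\cup L$, and let $a,b$ be the restrictions of $a_0,b_0$ to $U$. At $t=0$,

$$Q(A,B)=\|A_\circ W_\circ^\top+W_\circ B_\circ\|_F^2+|a|^2+|b|^2-2d\langle a,b\rangle\ge0 .$$

Suppose that $Q=0$. Then $a=b=0$. Since $W_\circ$ is invertible, there is a matrix $M$ with $A_\circ=W_\circ M$ and $B_\circ=-MW_\circ^\top$. For $l\in L$ this reads $(a_k)_l=\tau M_{lk}$ and $(b_k)_l=-\tau M_{kl}$. The first criticality condition gives $M_{l0}=M_{0l}=0$. The second makes each remaining off-diagonal entry both non-negative and non-positive. Finally $A_{kk}=0$ forces $M=0$, which proves the claim.

By the second-order sufficient condition (Nocedal & Wright, 2006, Theorem 12.6), $(W,H)$ is a strict local minimum on the frozen slice. Every nearby pair rescales to a nearby point of the slice, so it is a local minimum of (NMF). By strictness, minimizing over a small closed ball in the slice gives a nearby local minimum for every sufficiently close $V$.

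*Quality.* Let $t\to0$, then $\tau\to0$, then $d\to1$. The matrix $V$ tends to a diagonal $0/1$ matrix with $r$ ones, and $WH\to e_0e_0^\top$. Hence $\|V\|_F^2\to r$, $\mathrm{OPT}_r\to r$ and $\mathcal E(WH)\to1$. The sum of the entries of $W$ and $H$ tends to $2$, while $C_0\ge4$. So some rescaling $(\zeta W,H/\zeta)$ has any prescribed sum $C>C_0$. □

## 5 THE LIMIT OF EFFICIENT ALGORITHMS: PROOF OF THEOREM 2

**Notation.** In this section finite sets carry the uniform probability measure $\mu$. Inner products and norms $\|\cdot\|_p$ of functions are taken with respect to $\mu$. For a symmetric stochastic matrix $P$, write $P(A,B)=\langle\mathbf 1_A,P\mathbf 1_B\rangle$.

**Hypothesis (SSEH; Raghavendra & Steurer, 2010).** *For every $\eta>0$ there is $\delta>0$ such that, given a regular graph on $\Omega_0$ with random walk matrix $P_0$, it is NP-hard to distinguish:*

- *YES: some $S$ with $\mu(S)=\delta$ has $P_0(S,S)\ge(1-\eta)\delta$;*
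- *NO: every $S$ with $\mu(S)=\delta$ has $P_0(S,S)\le\eta\delta$.*

We may assume that $\delta|\Omega_0|$ is an integer and at least $2$. We may also assume $\delta\le2\eta$: a random $S$ has $\mathbb E\,P_0(S,S)\ge\delta^2/2$, so otherwise there are no NO instances.

### 5.1 The Construction

Let $\alpha=e^2\ln^2s/r$. The inequality $s^{2\rho/(1+\rho)}<\alpha r\rho^2$ holds at $\rho=1/\ln s$, and hence at some rational $\rho\in(0,1)$. Fix such a $\rho$ and put $p=1+\rho$. Choose $\beta<1/5$ with $1/\beta$ an integer, and a rational $\Lambda$, such that

$$\big(s^{\rho/(1+\rho)}+3\beta\sqrt s\big)^2<\Lambda<\alpha r\rho^2(1-5\beta)^2. \tag{3}$$

The constant $\eta\le\beta^2/2$ is chosen last, and SSEH then supplies $\delta$. Set $N=\beta^{-1}\lfloor\beta^2/\delta\rfloor$ and $R=(1-\beta)N$. These are integers, and $\beta/2\le N\delta\le\beta$.

Attach a label to each vertex by setting $\Omega=\Omega_0\times[r]$ and $P=P_0\otimes I_r$. Let $J$ be the averaging operator on $\Omega$. Let $\Pi$ average a function on $\Omega^N$ over all permutations of its coordinates. Define

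$$T=\rho P+(1-\rho)J,\qquad V=\Pi\,\big(T^{\otimes R}\otimes J^{\otimes(N-R)}\big)\,\Pi .$$

The matrix $V$ is positive, symmetric, stochastic and of polynomial size. For permutation-invariant $f,g$ we have $\langle f,Vg\rangle=\mathbb E f(x)g(y)$, where the pairs $(x_i,y_i)$ are independent. Each is a step of $T$ from a uniform point if $i\le R$, and a pair of independent uniform points if $i>R$.

For $D\subset\Omega^N$, let $V_D$ be the principal submatrix obtained by deleting the indices in $D$.

**Lemma 5.1 (Completeness).** *In the YES case, if $\mu(D)\le\rho\beta^2/(4r)$, then $\mathrm{OPT}_r(V_D)\ge r\rho^2(1-5\beta)^2$.*

*Proof.* Let $A_k$ consist of the tuples with exactly one coordinate in $S\times[r]$, that coordinate having label $k$. These $r$ sets are disjoint and permutation-invariant, and $\mu(A_k)\le N\delta/r$.

Both $x$ and $y$ lie in $A_k$ if $x_i,y_i\in S\times\{k\}$ for one $i\le R$ and all other coordinates avoid $S\times[r]$. Therefore

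$$V(A_k,A_k)\ge R\cdot\rho(1-\eta)\frac\delta r\cdot(1-2\delta)^{N-1}\ge\rho(1-4\beta)\frac{N\delta}r .$$

Removing $D$ from $A_k$ costs at most $2\mu(D)\le\rho\beta N\delta/r$. So the Euclidean unit vector $z_k$ proportional to $\mathbf 1_{A_k\setminus D}$ satisfies $z_k^\top Vz_k\ge\rho(1-5\beta)$. The matrices $z_kz_k^\top$ are orthonormal, so $X=\sum_k(z_k^\top Vz_k)z_kz_k^\top$ explains $\sum_k(z_k^\top Vz_k)^2$. □

### 5.2 In the NO Case, $V$ Is Nearly Hypercontractive

**Lemma 5.2 (Soundness).** *Let $\gamma>0$. If $\eta$ is small enough in terms of $r,\beta,\gamma$, then in the NO case all $f,g:\Omega^N\to[0,1]$ satisfy*

$$\langle f,Vg\rangle\le\|f\|_p\|g\|_p+\gamma .$$

*Proof.* We choose a large $L\ge2$, then a small $\kappa\in(0,1/2)$, then $\eta$. Put $K=L^4/\beta$. Constants in $O(\cdot)$ depend only on $L$ and $\beta$. Since $1/N\le4\eta/\beta$, we may assume $1/N\le\kappa$.

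*Step 1: small sets.* Let $A,B\subset\Omega$ have measure at most $M/N$, where $M=K/\kappa^6$. Their projections to $\Omega_0$ have measure at most $2rM\delta/\beta$. Cut each projection into at most $1+6rM/\beta$ pieces of measure at most $\delta/2$. This is possible because $\lfloor k/2\rfloor\ge k/3$ for integers $k\ge2$. Any two pieces lie in a common set of measure $\delta$. Thus, for small $\eta$,

$$P(A,B)\le(1+6rM/\beta)^2\,\eta\delta\le\kappa/N. \tag{4}$$

*Step 2: one coordinate.* We claim that if $\phi,\psi:\Omega\to[1,L]$ have variance at most $K/N$, then

$$\langle\phi,T\psi\rangle\le\|\phi\|_p\|\psi\|_p+O(\kappa/N). \tag{5}$$

Write $\phi=(\mathbb E\phi)(1+a)$ and $\psi=(\mathbb E\psi)(1+b)$. Then $a$ and $b$ have mean zero, absolute value at most $L$, and squared $2$-norm at most $K/N$. Also $\langle1+a,T(1+b)\rangle=1+\rho\langle a,Pb\rangle$.

Let $a'=a\mathbf 1_{|a|\le\kappa}$ and $b'=b\mathbf 1_{|b|\le\kappa}$. By Chebyshev's inequality, $A=\{|a|>\kappa\}$ has measure at most $K/(\kappa^2N)$, and $B=\{|b|>\kappa^3\}$ has measure at most $M/N$. By (4),

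$$|\langle a-a',Pb\rangle|\le L\kappa^3\mu(A)+L^2P(A,B)=O(\kappa/N).$$

The same argument bounds $\langle a',P(b-b')\rangle$. Since $P$ is a contraction,

$$\langle a,Pb\rangle\le\tfrac12\big(\|a'\|_2^2+\|b'\|_2^2\big)+O(\kappa/N). \tag{6}$$

The function $(1+t)^p-1-pt$ is non-negative for $t>-1$. By Taylor's theorem it is at least $\frac12p\rho(1-\kappa)t^2$ for $|t|\le\kappa$. Hence

$$\|1+a\|_p\ge\Big(1+\tfrac12p\rho(1-\kappa)\|a'\|_2^2\Big)^{1/p}\ge1+\tfrac\rho2\|a'\|_2^2-O(\kappa/N),$$

and likewise for $b$. Both $p$-norms are at least $1$, so their product is at least their sum minus $1$. Comparing with (6) and multiplying by $\mathbb E\phi\,\mathbb E\psi\le L^2$ proves (5).

*Step 3: all coordinates.* Let $f,g:\Omega^N\to[1,L]$ be permutation-invariant. Put $f_i=\mathbb E[f^p\mid x_1,\dots,x_i]^{1/p}$, and define $g_i$ from $y$ in the same way.

Fix $i\le R$ and *any* value of $x_{<i}$. After centering, the functions $\mathbb E[f^p\mid x_{<i},x_j]$ for $j\ge i$ are projections of $f^p(x_{<i},\cdot)$ onto mutually orthogonal subspaces. By symmetry they have equal variances. There are at least $\beta N$ of them, so each variance is at most $L^4/(\beta N)=K/N$. This is the purpose of the $N-R$ independent coordinates.

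The map $t\mapsto t^{1/p}$ is $1$-Lipschitz on $[1,\infty)$. So (5) applies to $\phi=f_i(x_{<i},\cdot)$ and $\psi=g_i(y_{<i},\cdot)$, whose $p$-norms are $f_{i-1}$ and $g_{i-1}$. It gives

$$\mathbb E f_ig_i\le\mathbb E f_{i-1}g_{i-1}+O(\kappa/N).$$

Independence of the last coordinates and Jensen's inequality give $\langle f,Vg\rangle\le\mathbb E f_Rg_R$. Summing over $i$ yields $\langle f,Vg\rangle\le\|f\|_p\|g\|_p+O(\kappa)$.

For arbitrary $f,g$ with values in $[0,1]$, apply this to $1+(L-1)\Pi f$ and $1+(L-1)\Pi g$, and divide by $(L-1)^2$. Since $\Pi$ contracts the $p$-norm, the error is at most $3/(L-1)+O(\kappa)\le\gamma$. □

The next lemma turns such an inequality into a bound on factorizations.

**Lemma 5.3.** *Let $X=\sum_{k\le s}w_kh_k^\top$ have non-negative factors. Put $f_k=|\Omega|^{N/2}w_k$ and $g_k=|\Omega|^{N/2}h_k$. If for every $k$*

$$\langle f_k,Vg_k\rangle\le\|f_k\|_p\|g_k\|_p+3\beta\|f_k\|_2\|g_k\|_2, \tag{7}$$

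*then $\mathcal E(X)<\Lambda$.*

*Proof.* Put $a_k=\|f_k\|_1\|g_k\|_1$ and $b_k=\|f_k\|_2\|g_k\|_2=|w_k||h_k|$. Cauchy–Schwarz and (1) give

$$\sum_ka_k=|\Omega|^{-N}\sum_{i,j}X_{ij}\le\|X\|_F,\qquad\sum_kb_k\le\sqrt s\,\|X\|_F .$$

With $q=(1-\rho)/(1+\rho)$ we have $\|f\|_p\le\|f\|_1^{q}\|f\|_2^{1-q}$. By Hölder's inequality,

$$\langle V,X\rangle=\sum_k\langle f_k,Vg_k\rangle\le\sum_ka_k^{q}b_k^{1-q}+3\beta\sum_kb_k\le\big(s^{\rho/(1+\rho)}+3\beta\sqrt s\big)\|X\|_F .$$

Now use (1) and (3). □

### 5.3 Removing Tiny Clusters

Lemma 5.2 says nothing about sets of measure below $\gamma$. This matters for NMF, because an isolated cluster yields one unit of energy however small it is. We let the supposed algorithm find such clusters, and we delete them.

Put $c=\beta^4/2$. Call a nonempty set $A$ *sticky* if $\|V\mathbf 1_A\|_2^2\ge c\,\mu(A)$. Since $V\ge0$, a disjoint union of sticky sets is sticky. A *level set* of $f\geq 0$ is a set $\{f>t\}$ with $t\ge0$.

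**Lemma 5.4.** *If $f\ge0$ and $\|Vf\|_2>\beta\|f\|_2$, then $f$ has a sticky level set.*

*Proof.* Let $(x,y)$ be a step of $V^2$ from a uniform point, and let $Y=\min\{f(x),f(y)\}$. The larger of the two values has second moment at most $2\|f\|_2^2$. By Cauchy–Schwarz,

$$\beta^2\|f\|_2^2<\mathbb E f(x)f(y)\le(\mathbb EY^2)^{1/2}\sqrt2\,\|f\|_2 .$$

With $A_t=\{f^2>t\}$, this gives $\int_0^\infty\|V\mathbf 1_{A_t}\|_2^2\,dt=\mathbb EY^2>c\|f\|_2^2=c\int_0^\infty\mu(A_t)\,dt$. □

*Proof of Theorem 2.* Choose a rational $0<\theta\le\rho\beta^2/(4r)$ with $(2\theta)^{2/p-1}\le c/3$. Set $\gamma=c\theta/3$, and take $\eta$ from Lemma 5.2. Given an algorithm with ratio $\alpha$, start from $D=\emptyset$ and proceed as follows.

1. If $\mu(D)\ge\theta$, answer YES.
2. Run the algorithm on $V_D$, and extend its factors by zeros on $D$. The resulting $X$ explains the same energy of $V$ as of $V_D$.
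3. If some $w_k$ or $h_k$ has a sticky level set of measure at most $\theta$, add one such set to $D$ and return to step 1.
4. Otherwise, answer YES exactly when $\mathcal E(X)>\Lambda$.

Each added set is nonempty and disjoint from $D$, so the procedure runs in polynomial time.

*YES case.* If step 4 is reached, then $\mu(D)<\theta$. Lemma 5.1 and (3) give $\mathcal E(X)>\Lambda$, so the answer is YES.

*NO case.* If step 1 answered YES, then $D$ would be sticky with $\theta\le\mu(D)\le2\theta$. But $V$ contracts the $p$-norm, so Lemma 5.2 gives

$$\|V\mathbf 1_D\|_2^2=\langle\mathbf 1_D,V(V\mathbf 1_D)\rangle\le\mu(D)^{2/p}+\gamma\le\tfrac23c\,\mu(D),$$

a contradiction. So the procedure reaches step 4.

Take a nonzero component and scale its factors so that $\|f\|_2=\|g\|_2=1$. Split $f=f'+f''$, where $f''=f\mathbf 1_{f>\theta^{-1/2}}$, and split $g$ likewise. The level sets of $f''$ are level sets of $f$ of measure at most $\theta$, so none is sticky. Lemma 5.4 gives $\|Vf''\|_2\le\beta$, and similarly $\|Vg''\|_2\le\beta$. Applying Lemma 5.2 to $\sqrt\theta f'$ and $\sqrt\theta g'$,

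$$\langle f,Vg\rangle\le\langle f',Vg'\rangle+2\beta\le\|f\|_p\|g\|_p+\gamma/\theta+2\beta .$$

Since $\gamma/\theta\le\beta$, this is (7). By Lemma 5.3 the answer is NO.

For a randomized algorithm, repeat each call and keep the best output. The NO case did not use the algorithm's guarantee, so the error is one-sided. □

## 6 PUTTING IT ALL TOGETHER: THE POLYNOMIAL-TIME THRESHOLD

Theorem 3 combines two procedures, which are analyzed in Appendix A.2. The first is good when $\sigma_s$ is small, and the second when it is large.

**Lemma 6.1.** *For fixed $r,s$ and $\epsilon>0$, one can find in polynomial time a product $X$ with $r$ components such that $\sqrt{\mathcal E(X)}\ge(1-\epsilon)\sqrt{\mathrm{OPT}_r}-\sigma_s\sqrt r$.*

**Lemma 6.2.** *One can find in randomized polynomial time a product $X$ with $s$ components such that $\sqrt{\mathcal E(X)}\ge(1-o(1))\,e\,\sigma_s\ln s$, where the $o(1)$ term depends only on $s$.*

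*Proof of Theorem 3.* Run both procedures with $\epsilon=1/s$, and let $y^2$ be the larger energy obtained. Then

$$(1-1/s)\sqrt{\mathrm{OPT}_r}\le y+\sigma_s\sqrt r\le y\Big(1+(1+o(1))\frac{\sqrt r}{e\ln s}\Big).\qquad\square$$

**Corollary 6.3.** *Assume SSEH and $\mathrm{RP}\ne\mathrm{NP}$. Consider randomized algorithms that run in polynomial time for each fixed pair $s\ge r$, and let $r\to\infty$.*

1. *If $\ln s=o(\sqrt r)$, the best guaranteed fraction of $\mathrm{OPT}_r$ is $(e^2+o(1))\ln^2s/r$.*
2. *For each fixed $\alpha\in(0,1)$, the least $s$ that permits the fraction $\alpha$ satisfies*
$$\frac{\sqrt\alpha}{e}\ \le\ \frac{\ln s}{\sqrt r}\ \le\ \frac{\sqrt\alpha}{e(1-\sqrt\alpha)}+o(1).$$

Both statements follow by comparing the bounds in Theorems 2 and 3.

## CONCLUSION

On connected data, non-negativity alone rules out every stationary point with nonzero product that is worse than the rank-one fit. Second-order stationarity, local minimality and extra components do not improve this guarantee in the worst case. Other efficient methods can improve it, but under SSEH only by a factor $O(\ln^2 s)$. Two questions remain: whether the hardness follows from $\mathrm P\neq\mathrm{NP}$ alone, and what the exact ratio is when $\ln s$ is proportional to $\sqrt r$.

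## A APPENDIX

### A.1 Comparison to Related Work

**Landscape.** The identity $\mathcal E(WH)=\|WH\|_F^2$ at FOSPs is known (Ho et al., 2011). That paper also identifies rank-one stationary points with non-negative singular vectors of submatrices. Part I of Theorem 1 gives a spectral bound at every rank. Zhang (2025) shows that spurious local minima survive arbitrary overparameterization, using a block-diagonal matrix and repeated components. Part II determines how poor local minima can be, with positive data and linearly independent components.

**Algorithms.** Arora et al. (2016) find a factorization with relative error $O(r^{1/4}\sqrt\epsilon)$ when one with relative error $\epsilon$ exists. Asteris et al. (2015) and Bhaskara et al. (2025) approximate orthogonal variants of NMF by enumeration in a low-dimensional space. Theorem 3 needs neither a good fit nor orthogonality. Its division into few or many large singular values follows Arora et al. (2015). Enumerating the few non-concave directions of a quadratic, as in Lemma 6.1, goes back to Vavasis (1992). Lemma 6.2 adapts Gaussian threshold rounding (Charikar et al., 2006; Kindler et al., 2016) to a spectral embedding, in the spirit of Louis et al. (2012).

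**Hardness.** Permuted tensor powers come from Raghavendra & Steurer (2010). The closest reduction is that of Raghavendra et al. (2012, Theorem 3.5), which produces a Gaussian expansion profile. That theorem concerns correlations near $1$, loses a factor of two in the noise rate, and does not control tiny sets. We need correlation near $0$ with no such loss, and so give a direct reduction. Inverse-logarithmic correlation also appears in hardness for two-variable constraint problems (Khot et al., 2007; Kindler et al., 2016). The induction in Lemma 5.2 follows the usual tensorization of hypercontractivity, with errors accumulated as in De et al. (2013). Lemma 5.4 is a known form of the local Cheeger inequality (see Steurer, 2010).

### A.2 Omitted Proofs

We scale $V$ so that $\sigma_1=1$ and put $\lambda=\sigma_s$. As is customary, we treat spectral decompositions and Gaussian samples as exact. The estimates tolerate small numerical errors.

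*Proof of Lemma 6.1.* Stack the factors as $Z=\binom{W}{H^\top}\in\mathbb R^{(n+m)\times r}$, and define

$$\Phi(Z)=\langle V,WH\rangle-\frac\lambda2\|Z\|_F^2=\frac12\Big\langle Z,\begin{pmatrix}-\lambda I&V\\V^\top&-\lambda I\end{pmatrix}Z\Big\rangle .$$

Scale an optimal rank-$r$ pair $Z_*$ so that $\|W_*H_*\|_F=1$ and $|w_k|=|h_k|$ for all $k$. By (1), $\langle V,W_*H_*\rangle=\sqrt{\mathrm{OPT}_r}$ and $\frac12\|Z_*\|_F^2\le\sqrt r$. Hence

$$\Phi(Z_*)\ge\sqrt{\mathrm{OPT}_r}-\lambda\sqrt r .$$

The block matrix has fewer than $s$ positive eigenvalues, each at most $1$. Write its positive part as $B^\top B$, where $B$ has $s$ rows and operator norm at most $1$. For every $Y\in\mathbb R^{s\times r}$, the function

$$\Phi_Y(Z)=\Phi(Z)-\tfrac12\|BZ-Y\|_F^2$$

is concave and at most $\langle V,WH\rangle$.

The matrices $BZ_*$, $W_*^\top W_*$ and $H_*H_*^\top$ have dimensions and norms bounded in terms of $r$ and $s$. So for $\xi>0$ there is a finite list of triples $(Y,M_1,M_2)$ with $M_1,M_2\succeq\xi I$, depending only on $r,s,\xi$, one of which satisfies

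$$\|Y-BZ_*\|_F\le\xi,\qquad 0\preceq M_1-W_*^\top W_*\preceq3\xi I,\qquad0\preceq M_2-H_*H_*^\top\preceq3\xi I .$$

For each triple, solve the following convex program to accuracy $\xi$:

$$\max\ \Phi_Y(Z)\quad\text{subject to}\quad Z\ge0,\quad W^\top W\preceq M_1,\quad HH^\top\preceq M_2 .$$

The feasible set is bounded and contains a ball of inverse-polynomial radius, so this takes polynomial time. For the correct triple, $Z_*$ is feasible. The solution for that triple therefore satisfies

$$\langle V,WH\rangle\ge\sqrt{\mathrm{OPT}_r}-\lambda\sqrt r-O(\xi),\qquad\|WH\|_F^2=\langle W^\top W,HH^\top\rangle\le\langle M_1,M_2\rangle\le1+O(\xi),$$

with constants depending only on $r$. Scale every candidate optimally and return the best. Since $\mathrm{OPT}_r\ge1$, the claim follows from (1) for small $\xi$. □

*Proof of Lemma 6.2.* Assume that $\lambda>0$ and that $s$ is large. Let $\nu=s^{-1/2}\ln^3s$, and let $\tau$ be the point at which the standard Gaussian upper tail equals $\nu$. Then $\tau^2=(1+o(1))\ln s$.

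*A Gaussian estimate.* Let $\Gamma(c)$ be the probability that two standard Gaussians of correlation $c$ both exceed $\tau$. Put $\chi(c)=\Gamma(c)/\nu^2$, so that $\chi(0)=1$ and $\chi\le1/\nu$. We have $\Gamma(-1)=0$, and the identity of Plackett (1954) states that

$$\Gamma'(c)=\frac{e^{-\tau^2/(1+c)}}{2\pi\sqrt{1-c^2}} .$$

For $0\le c<1$, put $y=c/(1+c)$ and $\omega(x)=1/(x\sqrt{2x-1})$. Integrating in the variable $1/(1+c)$ and then shifting by $y$ gives

$$\Gamma(c)=\frac{e^{\tau^2y}}{2\pi}\int_1^\infty e^{-\tau^2x}\,\omega(x-y)\,dx .$$

For $x\ge1$ we have $1\le\omega(x-y)/\omega(x)\le\omega(1-y)$. Hence

$$e^{\tau^2y}\le\chi(c)\le\omega(1-y)\,e^{\tau^2y}.$$

Moreover $e^{(\tau^2-2)y}\ge e(\tau^2-2)y$, and $ye^{2y}\ge y/(1-y)=c$. As $\chi$ is non-negative, continuous and increasing, we conclude that

$$\chi(c)\ge e(\tau^2-2)\,c\ \ \text{on }[-1,1],\qquad\chi(c)\le1+o(1)\ \ \text{for }c\le\ln^{-2}s. \tag{8}$$

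*The rounding.* Let $a_i,b_j\in\mathbb R^s$ be the rows of the matrices formed by the top $s$ left and right singular vectors. Let $c_{ij}$ be the cosine between $a_i$ and $b_j$, taken to be $0$ if either vanishes. The weights $\pi_{ij}=|a_i|^2|b_j|^2/s^2$ sum to $1$, and

$$\sum_{i,j}\pi_{ij}c_{ij}^2=\frac1s,\qquad\sum_{i,j}V_{ij}\sqrt{\pi_{ij}}\,c_{ij}=\frac1s\sum_{k\le s}\sigma_k\ge\lambda. \tag{9}$$

Draw independent standard Gaussian vectors $z_1,\dots,z_s\in\mathbb R^s$, and set

$$W_{ik}=\frac{|a_i|}{s\nu}\,\mathbf 1\big[\langle a_i,z_k\rangle>\tau|a_i|\big],\qquad H_{kj}=\frac{|b_j|}{s\nu}\,\mathbf 1\big[\langle b_j,z_k\rangle>\tau|b_j|\big].$$

Each entry of $X=WH$ is a multiple of a binomial variable, with

$$\mathbb EX_{ij}=\sqrt{\pi_{ij}}\,\chi(c_{ij}),\qquad\mathbb EX_{ij}^2\le\pi_{ij}\Big(\chi(c_{ij})^2+\frac{\chi(c_{ij})}{s\nu^2}\Big).$$

Put $t=e(\tau^2-2)\lambda$. Since $V\ge0$, (8) and (9) give $\mathbb E\langle V,X\rangle\ge t$.

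By (9), the pairs with $c_{ij}>\ln^{-2}s$ have total weight at most $\ln^4s/s$. Since $s\nu^2=\ln^6s$,

$$\sum_{i,j}\pi_{ij}\chi(c_{ij})^2\le1+o(1)+\frac{\ln^4s}{s\nu^2}=1+o(1).$$

It follows that $\mathbb E\|X\|_F^2\le1+o(1)$, and so $\mathbb E\,\mathcal E(tX)\ge(1-o(1))t^2$.

If $t\le1$, the rank-one fit already explains at least $t^2$. Otherwise, the energy of the optimally scaled $X$ lies in $[0,st^2]$. It is therefore at least its mean minus $t^2/s$ with probability at least $s^{-2}$. Repeat the experiment and keep the best output. □
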